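# One Slack Line Limit Can Make Fully-Distributed Emergency Frequency Control Exponentially Slow in Linearized Hybrid AC-DC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Shen and Wang proposed a semi-distributed emergency frequency control law, with a fully-distributed law as its backup. This paper determines how slow the backup can be, in their linearized model without the dead zone. Consider $n$-bus networks with bounded degree, parameters, initial error and initial speed. The worst-case time for the frequency to settle within $\epsilon$ under the fully-distributed law is $\epsilon^{-\Theta(n)}$. It is at most $n^{O(1)}\epsilon^{-2}$ under the semi-distributed law, and $O(n\epsilon^{-2})$ without line limits. The lower bound needs only one limit, which the physical flow never reaches. On a mirror-symmetric planar grid with uniform gains, a suitable load redistribution and limit leave the frequency exactly nominal for an exponentially long time, after which it deviates by an amount independent of $n$. On almost every grid of this family, an open set of faults and limits produces infinitely many frequency excursions, with exact decay exponent $12/(n+2)$. At inverse-polynomial tolerance, an exponential lower bound also holds for arbitrary bounded gains fixed in advance, on trees with random, polynomially large susceptances.

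**Index Terms:** Multi-infeed hybrid AC-DC system, distributed emergency frequency control, transient stability constraints, settling time, lower bound.

## I. Introduction

### A. Motivation

In a multi-infeed hybrid AC-DC (MIDC) system, generators and HVDC links can share the task of emergency frequency control (EFC). The strategy of Liu, Shen and Wang [1] restores the frequency and enforces transient stability limits on line flows at minimum cost. It runs a semi-distributed law while the control center works and a fully-distributed law when the center fails. The simulations in [1] favor the first law, but both restore the frequency in a similar time. Two questions remain.

*1) Settling Time.* The analysis in [1] is asymptotic. An emergency controller also needs a time after which the frequency is guaranteed to stay near its nominal value.

*2) Cost of Losing the Control Center.* The two laws have the same equilibria. It is natural to ask whether their settling times are always comparable.

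We show that they are not. Under the fully-distributed law, the virtual angles at passive buses can oscillate without affecting any actuator. When many such oscillations come into phase, a *virtual* flow exceeds its limit. The multiplier of that limit then passes a pulse to the actuators. The wait for this coincidence can be exponential in the number of buses.

### B. Literature Review

Related work falls into three groups. The first designs primal-dual frequency controllers with line limits. Virtual flows were introduced by Mallada, Zhao and Low [2], whose main convergence theorem has a controllable load at every bus. A related design appears in [3]. These works and [1] concern asymptotic convergence.

The second group describes limit sets and is the closest to this paper. Contraction semigroups act isometrically on their limit sets [4]. Holding and Lestas [5] show that the limiting trajectories of projected saddle flows solve linear equations. Hauswirth et al. [6] show that the multipliers of slack constraints vanish on those trajectories. These results do not give the time needed to approach the limit set. We show that a slack constraint can determine this time.

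The third group proves exponential rates. These use strong convexity with rank conditions [7], strong convexity-concavity or modifications that induce it [8], or projection-free dynamics [9]. They do not cover the fully-distributed law, whose passive buses have no such curvature. We know of no earlier lower bound of the present kind.

Two classical facts inspire the construction. Graph symmetry hides Laplacian modes [10], and the recurrence time of a set of oscillators typically grows exponentially with their number [11].

### C. Contribution

- The worst-case settling time of the fully-distributed law on bounded instances is determined up to a constant in the exponent (Theorems 3 and 4, Corollary 1). It becomes polynomial if the limits are removed or the control center is available (Theorems 1 and 2).
- The exponential separation is shown to need neither symmetry nor uniform gains. This version has a much smaller tolerance and polynomially large random susceptances (Theorem 5).
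- An exact power-law decay exponent is obtained for a fixed symmetric network and a fixed fault (Theorem 6).

The lower bounds concern the law of [1], and do not apply to every distributed controller. Their faults are load redistributions with zero or small net imbalance, and their line limits are chosen adversarially.

### D. Organization

Section II gives the model. Sections III and IV prove the upper and lower bounds. Section V analyzes a fixed fault, and Section VI concludes.

## II. State Model of the Closed-Loop MIDC System

The network is connected, with $n$ buses, $n_e$ lines and susceptance Laplacian $L$. Its generator, HVDC and passive buses form the sets $\mathcal N_G$, $\mathcal N_D$ and $\mathcal N_P$.

As in the stability analysis of [1], the dead zone is ignored. All variables are deviations from an equilibrium with zero line multipliers, for example one reached after an earlier emergency has enabled the controller. At $t=0$ the injections change by a constant vector $d$, called the fault. The plant is

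$$
\begin{aligned}
\dot\theta_i&=\omega_i, &&&&\text{(1a)}\\
M_i\dot\omega_i+D_i\omega_i&=(d+p-L\theta)_i, && i\in\mathcal N_G, &&\text{(1b)}\\
0&=(d+p-L\theta)_i, && i\notin\mathcal N_G, &&\text{(1c)}\\
\alpha_i\tau_i\dot p_i&=-\alpha_ip_i-\omega_i-\lambda_i, && i\notin\mathcal N_P. &&\text{(1d)}
\end{aligned}
$$

Here $p_i=0$ on $\mathcal N_P$. The coefficients $\alpha_i$ and $\tau_i$ are the cost coefficient and time constant of a generator or HVDC link. The fully-distributed law, in the primal-dual form derived in [1], is

$$
\begin{aligned}
\dot\lambda&=K^\lambda(d+p-L\varphi), &&\text{(2a)}\\
\dot\varphi&=K^\varphi(L\lambda-H^T\gamma), &&\text{(2b)}\\
\dot\gamma&=K^\gamma[H\varphi-\bar F]^+_\gamma. &&\text{(2c)}
\end{aligned}
$$

The gains are positive diagonal matrices. Each upper or lower line limit contributes a row $\pm B_{ij}(e_i-e_j)^T$ to $H$, and $\bar F$ lists the pre-fault margins. Componentwise, $[w]^+_\gamma$ equals $w$ if $\gamma>0$ or $w>0$, and is zero otherwise.

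The semi-distributed law replaces the left sides of (2a) and (2b) by zero outside $\mathcal N_D$.

**Assumption 1:** The sets $\mathcal N_G$ and $\mathcal N_D$ are nonempty, and $\bar F\ge0$. The problem of minimizing $\sum\alpha_ip_i^2/2$ subject to $d+p=L\varphi$ and $H\varphi\le\bar F$ is feasible.

The equilibria of both laws correspond to the KKT points of this problem. They have $\omega^*=0$ and a common $p^*$.

With $U=\mathcal N_D\cup\mathcal N_P$, equation (1c) determines $\theta_U$ and gives

$$\omega_U=L_{UU}^{-1}(\dot p_U-L_{UG}\omega_G).\tag{3}$$

After substitution in (1d), the coefficient of $\dot p_D$ is positive definite. We may therefore take the state $x=(\theta_G \bmod \mathbf 1,\omega_G,p,\lambda,\varphi,\gamma)$, with $x(0)=0$. The semi-distributed state keeps only the $\mathcal N_D$ entries of $\lambda$ and $\varphi$. The dimension is $N\le5n+2n_e$.

On differences of states define

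$$\|x\|^2=\theta^TL\theta+\sum M_i\omega_i^2+\sum\alpha_i\tau_ip_i^2+\sum\frac{\lambda_i^2}{K_i^\lambda}+\sum\frac{\varphi_i^2}{K_i^\varphi}+\sum\frac{\gamma_e^2}{K_e^\gamma},\tag{4}$$

where the sums run over state variables. The Euclidean norm is written $|\cdot|$.

Let $R$ be the distance from $x(0)$ to the equilibrium set, and let $V=\|\dot x(0)\|$. Derivatives of $x$ are right derivatives. Define the output and the settling time by

$$y=\big((\sqrt{D_i}\,\omega_i)_{i\in\mathcal N_G},\ (\sqrt{\alpha_i}(p_i-p_i^*))_{i\notin\mathcal N_P}\big),\qquad T_\epsilon=\sup\{t:\max_{i\in\mathcal N_G}|\omega_i(t)|>\epsilon\}.$$

An instance is *$\Lambda$-bounded* if its susceptances, gains and plant parameters $M_i,D_i,\alpha_i,\tau_i$ lie in $[1/\Lambda,\Lambda]$. The next lemma is standard.

**Lemma 1:** Under either law, solutions exist, are unique and are Lipschitz. Any two satisfy

$$\tfrac12\tfrac{d}{dt}\|x-x'\|^2\le-|y-y'|^2.$$

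Consequently $\|\dot x\|$ is nonincreasing, $\int_0^\infty|y|^2\le R^2/2$, and $\int_0^\infty|\dot y|^2\le V^2/2$.

*Proof.* Let all symbols denote differences, and differentiate half of (4). The first two terms contribute $\omega^Tp-\sum D_i\omega_i^2$. The third contributes $-\sum\alpha_ip_i^2-\omega^Tp-\lambda^Tp$. The next two contribute $\lambda^Tp-\gamma^TH\varphi$ under either law. The last contributes at most $\gamma^TH\varphi$. Summing proves the inequality.

The system is thus generated by an affine monotone map plus the normal cone of $\{\gamma\ge0\}$. This operator is maximal monotone, so its flow has unique Lipschitz trajectories with nonincreasing speed [12, Thm. 3.1]. The integral bounds follow by comparing $x$ with a nearest equilibrium and with its own time shifts. ∎

## III. Upper Bounds on the Settling Time

Assumption 1 holds throughout this section.

### A. Fully-Distributed Law Without Limits

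Without limits, a difference of solutions obeys a linear equation $\dot\xi=A\xi$ with $\|e^{At}\|\le1$. Write its output as $O\xi$.

**Theorem 1:** We have $\|Oe^{At}\|\le\sqrt{N/(2t)}$. Hence a $\Lambda$-bounded instance without limits has $T_\epsilon\le\Lambda NR^2/(2\epsilon^2)$.

*Proof.* The Hilbert–Schmidt norm of $Oe^{At}$ is nonincreasing, since $Oe^{A(t+s)}=(Oe^{At})e^{As}$. Applying Lemma 1 to an orthonormal basis gives $\int_0^\infty\|Oe^{At}\|_{HS}^2\,dt\le N/2$. The bound follows. ∎

Undamped controller modes alone therefore cannot cause a long settling time.

### B. Semi-Distributed Law

**Theorem 2:** There is an absolute constant $C$ such that every $\Lambda$-bounded instance under the semi-distributed law satisfies $|\omega(t)|\le(\Lambda n)^CR/\sqrt t$.

*Proof.* Let $\lesssim$ hide factors $(\Lambda n)^{O(1)}$. The norms of $H$, of $L$, of its pseudoinverse and of the inverses of its proper principal submatrices are all $\lesssim1$. Tildes denote deviations from the nearest equilibrium.

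Since $\gamma(0)=0$ and $H\varphi^*\le\bar F$, we have $|\dot\gamma(0)|\lesssim|\tilde\varphi(0)|$. The other equations are linear in $\tilde x$, so $V\lesssim R$.

Adding a constant to $\varphi^*$ preserves equilibrium, so $\sum_{\mathcal N_D}\tilde\varphi_i/K_i^\varphi$ vanishes at $t=0$. Summing the rows of (2b) shows that this quantity is conserved. Hence

$$|\tilde\varphi|\lesssim|L\tilde\varphi|\lesssim|\tilde p|+|\dot\lambda_D|.\tag{5}$$

Fix $t$ and write $[\,\cdot\,]$ for the $L^2(0,t)$ norm. Lemma 1, (3) and (1d) give

$$[y]+[\dot y]+[\omega]+[\tilde\lambda_D]\lesssim R.$$

Put $X=[\dot\lambda_D]$ and $Y=[\dot\varphi_D]$. By (5), $[\tilde\varphi]\lesssim R+X$. With $s^*=\bar F-H\varphi^*\ge0$, we have almost everywhere

$$\dot\gamma_e^2=K_e^\gamma\dot\gamma_e\big((H\tilde\varphi)_e-s_e^*\big).$$

Since $\int_0^t\dot\gamma_es_e^*=s_e^*\gamma_e(t)\ge0$, Cauchy–Schwarz gives $[\dot\gamma]\lesssim R+X$.

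The algebraic rows of (2a) and (2b) give $|\dot\varphi|\lesssim|\dot\varphi_D|+|\dot p|$ and $|\dot\lambda|\lesssim|\dot\lambda_D|+|\dot\gamma|$. Differentiating the remaining rows then gives $[\ddot\lambda_D]\lesssim R+Y$ and $[\ddot\varphi_D]\lesssim R+X$.

Integrate $X^2$ and $Y^2$ by parts. The boundary terms are $\lesssim RV\lesssim R^2$, so

$$X^2\lesssim R^2+R(R+Y),\qquad Y^2\lesssim R^2+(R+X)^2.$$

Thus $X,Y\lesssim R$ and $\int_0^t\|\dot x\|^2\lesssim R^2$. Since the speed is nonincreasing, $\|\dot x(t)\|\lesssim R/\sqrt t$. Finally,

$$\omega^TL\omega\le\|\dot x\|^2,\qquad \sum_{\mathcal N_G}(M_i\dot\omega_i+D_i\omega_i)=\sum_{\mathcal N_D}\dot\lambda_i/K_i^\lambda.$$

These control the frequency differences and a weighted mean, so $|\omega|\lesssim\|\dot x\|$. ∎

### C. Fully-Distributed Law With Limits

The next proof is a quantitative form of the recurrence argument behind [4].

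**Theorem 3:** Every $\Lambda$-bounded instance under the fully-distributed law satisfies

$$T_\epsilon\le\frac{\epsilon}{4\sqrt\Lambda\,V}\left(1+\frac{128\Lambda^2VR^3}{\epsilon^4}\right)^N.$$

Here $R$ and $V$ may be replaced by any positive upper bounds.

*Proof.* Put $\delta=\epsilon/(4\sqrt\Lambda V)$ and $\rho=\epsilon^4/(64\Lambda^2VR^2)$. The trajectory stays in a ball of radius $R$. That ball holds at most $(1+2R/\rho)^N$ points at mutual distances greater than $\rho$.

Sampling at multiples of $\delta$ therefore gives $t_0\le\delta(1+2R/\rho)^N$ and $\ell\ge\delta$ with $\|x(t_0+\ell)-x(t_0)\|\le\rho$. By Lemma 1, $\|x(t+\ell)-x(t)\|\le\rho$ for all $t\ge t_0$.

Suppose that $|\omega_i(t)|>\epsilon$ for a generator $i$ and some $t\ge t_0$. For $0\le s\le\delta$ and integers $0\le j\le\epsilon/(4\sqrt\Lambda\rho)$,

$$|\omega_i(t+j\ell+s)|\ge\epsilon-\sqrt\Lambda(j\rho+Vs)\ge\epsilon/2.$$

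Hence $\int\omega_i^2\ge\epsilon^4/(64\Lambda V\rho)=\Lambda R^2$. This contradicts the bound $\Lambda R^2/2$ from Lemma 1. ∎

## IV. Lower Bound Analysis

This section shows that the exponential dependence in Theorem 3 is necessary. The law is fully-distributed and there is a single limit, with virtual flow $F=H\varphi$. A superscript $\circ$ denotes the trajectory obtained by deleting the limit.

### A. From Recurrence to Frequency Excursions

For $\nu\in\mathbb R^k$, let $r(t)$ be the distance from $t\nu$ to $\pi\mathbb Z^k$ in the norm $|\cdot|_k=k^{-1/2}|\cdot|$. The first lemma produces a peak that clearly exceeds all earlier ones. It adapts the classical parity argument for Voronoi vectors of a lattice.

**Lemma 2:** Let $0<\rho<r(1/2)$. There is a first time $T\ge1/2$ with $r(T)=\rho$, and $T\le\lceil\pi/\rho\rceil^k$. For suitable signs $\sigma_j$, the function $f(t)=\frac1k\sum_j\sigma_j\cos\nu_jt$ satisfies

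$$f(T)\ge1-0.5\rho^2,\qquad f(t)\le1-0.6\rho^2\quad(0\le t\le T-1).$$

*Proof.* The first assertion follows from Dirichlet's simultaneous approximation theorem and continuity. Write $T\nu=\pi m+\zeta$ with $m\in\mathbb Z^k$ and $|\zeta|_k=\rho$. Set $\sigma_j=(-1)^{m_j}$. Then $f(T)\ge1-\rho^2/2$.

For $0\le t\le T-1$, write $t\nu=\pi m'+\zeta'$ with $m'\equiv m\pmod2$ and $|\zeta_j'|\le\pi$. Both times $(T\pm t)/2$ lie in $[1/2,T]$, and both vectors $(m\pm m')/2$ are integral. Hence $|\zeta\pm\zeta'|_k\ge2\rho$.

The parallelogram law gives $|\zeta'|_k^2\ge3\rho^2$. Since $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, we get $1-f(t)\ge6\rho^2/\pi^2>0.6\rho^2$. ∎

Let $b$ be the vector whose only nonzero component is $\varphi=-K^\varphi H^T$. Apart from the coordinate $\gamma$,

$$x(t)-x^\circ(t)=\int_0^te^{A(t-u)}b\,\gamma(u)\,du.\tag{6}$$

Fix a generator $g$, and let $G(s)$ be the $\omega_g$ component of $(s-A)^{-1}b$.

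**Lemma 3:** Let Assumption 1 hold, and let $T\ge1$ and $0<\delta\le1$. Suppose that $F^\circ\le\bar F$ on $[0,T-1]$ and $F^\circ(T)\ge\bar F+\delta$. Put $Q=\max\{1,\|b\|^2,\|b\|V,1/K^\gamma\}$. Then $x=x^\circ$ on $[0,T-1]$, and for every $s>0$,

$$\sup_{t\ge T-1}|\omega_g-\omega_g^\circ|\ge s|G(s)|e^{-2s}\frac{\delta^3}{32Q^3}.$$

*Proof.* The first claim follows from uniqueness. Put $\Gamma(t)=\int_0^t\gamma$. The functional $H\varphi$ has norm $\|b\|$, so $|F-F^\circ|\le Q\Gamma$ and $|\dot F^\circ|\le Q$. Thus $F^\circ\ge\bar F+\delta/2$ on $I=[T,T+\delta/(2Q)]$.

Either $\Gamma(T+1)\ge\delta/(4Q)$, or $\dot\gamma\ge\delta/(4Q)$ throughout $I$. In both cases $\Gamma(T+1)\ge\delta^3/(32Q^3)$.

Take Laplace transforms with time origin $T-1$. Since $\gamma\ge0$, we have $\hat\gamma(s)\ge e^{-2s}\Gamma(T+1)$. By (6), the transform of $\omega_g-\omega_g^\circ$ is $G(s)\hat\gamma(s)$. Its modulus is at most $s^{-1}\sup|\omega_g-\omega_g^\circ|$. ∎

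### B. Network Construction

For $k\ge2$, choose $\vartheta_1,\dots,\vartheta_k$ independently and uniformly in the disjoint intervals

$$\Big[\vartheta_j^0,\ \vartheta_j^0+\frac1{4\pi k}\Big],\qquad\vartheta_j^0=\frac{(2j-1)\pi}{2k}.$$

Put $\mu_j=4+\cos\vartheta_j$. Let $J$ be the Jacobi matrix of the measure $\frac1k\sum\delta_{\mu_j}$, with off-diagonal entries $-q_j<0$. Thus $J$ is symmetric and tridiagonal, and its unit eigenvectors satisfy $Ju_j=\mu_ju_j$ and $u_j(1)=k^{-1/2}$. Set $q_0=1$ and $q_k=0$.

The network $\mathcal G_k$ is a $3\times k$ grid with one extra bus:

- The middle row consists of generators $g_1,\dots,g_k$, joined by lines of susceptance 1.
- The outer rows consist of passive buses $a_j$ and $a_j'$. The lines $a_ja_{j+1}$ and $a_j'a_{j+1}'$ have susceptance $q_j$.
- The lines $g_ja_j$ and $g_ja_j'$ have susceptance $J_{jj}-q_{j-1}-q_j$.
- An HVDC bus $h$ is joined to $a_1$ and $a_1'$ by lines of susceptance 1.

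The network is planar, with $n=3k+1$ and degree at most 4. The only limit is an upper limit on the flow from $h$ to $a_1$. We take $g=g_1$.

**Assumption 2:** The plant parameters and gains of $\mathcal G_k$ are fixed numbers in $[1/\Lambda,\Lambda]$. The gains $K^\lambda$ and $K^\varphi$ are scalars, as in the case study of [1].

In the rest of this section, $c$ and $C$ denote positive constants depending only on $\Lambda$.

**Lemma 4:** All susceptances of $\mathcal G_k$ lie in $[1/6,5]$. Under Assumption 2, $|G(s)|\ge c$ for some $s\in[1,C]$.

*Proof.* Since $\|J-4I\|\le1$, we have $q_j\le1$ and $J_{jj}\in[3,5]$. So the lines between rows have susceptances in $[1,5]$.

To bound $q_j$ below, we use a Marcinkiewicz–Zygmund comparison. Let $P$ be a cosine polynomial of degree less than $k$. Gauss–Chebyshev quadrature gives

$$\frac1k\sum_jP(\vartheta_j^0)^2=\frac1\pi\int_0^\pi P^2=:\|P\|_0^2.$$

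By Cauchy–Schwarz on each interval,

$$\frac1k\sum_j|P(\vartheta_j)-P(\vartheta_j^0)|^2\le\frac1{4\pi k^2}\int_0^\pi P'^2\le\frac14\|P\|_0^2.$$

On polynomials of degree less than $k$, the $L^2$ norm of our measure is therefore between $1/2$ and $3/2$ times that of the arcsine measure on $[3,5]$.

The number $q_j$ is the ratio of the least norms of monic polynomials of degrees $j$ and $j-1$. For the arcsine measure this ratio is at least $1/2$. Hence $q_j\ge1/6$ for $1\le j<k$.

Next, $\|L\|\le C$ and $L_{UU}\succeq cI$, so $\|A\|,\|b\|\le C$. The first few vectors $A^jb$ are as follows.

- The only nonzero component of $Ab$ is $\lambda=K^\lambda K^\varphi L(e_h-e_{a_1})$. It is at least $c$ at $g_1$ and at $h$.
- Hence $A^2b$ has $p_{g_1}\le-c$, $p_h<0$ and $\theta_G=\omega_G=0$. Since $L_{UU}^{-1}$ has nonnegative entries, it also has $\theta_U\le0$.
- By (1b), $A^3b$ has $\omega_{g_1}\le-c$.

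The Neumann series gives $|G(s)|\ge cs^{-4}-Cs^{-5}$ for $s\ge C$. A large constant $s$ completes the proof. ∎

We now separate the hidden oscillations. Let $\psi$, $\chi$ and $w$ be half the differences, primed row minus unprimed row, of $\varphi$, $\lambda$ and $d$. The block of $L$ on either row is $J$, so

$$\dot\chi=K^\lambda(w-J\psi),\qquad\dot\psi=K^\varphi(J\chi-\tfrac12\gamma e_1).$$

Define

$$\nu_j=\sqrt{K^\lambda K^\varphi}\,\mu_j,\qquad z_j=k^{-1/2}u_j^T\big(\psi-J^{-1}w-\mathrm i\sqrt{K^\varphi/K^\lambda}\,\chi\big).$$

Let stars refer to an equilibrium of the system without the limit. Since $F=\psi_1+\frac12(L\varphi)_h$,

$$\dot z_j=\mathrm i\nu_jz_j-\frac{K^\varphi}{2k}\gamma,\qquad F=F^*+\sum_j\operatorname{Re}z_j+F_s,\tag{7}$$

where $F_s=\frac12(p_h-p_h^*-\dot\lambda_h/K^\lambda)$. The same decomposition of (1c) gives the physical flow

$$\theta_h-\theta_{a_1}=F^*+\tfrac12(p_h-p_h^*).\tag{8}$$

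If $d$ is odd under exchange of the outer rows, then $p^*=0$, $y^\circ\equiv0$ and $F_s^\circ\equiv0$.

### C. Exponential Settling Time

**Theorem 4:** Let Assumption 2 hold and $k\ge16$. There are $c,\epsilon_0>0$, depending only on $\Lambda$, such that the following holds with probability at least $1-2^{-k}$. For every $0<\epsilon\le\epsilon_0$, there are a fault with $|d|\le1$ and $\mathbf 1^Td=0$, and a limit satisfying Assumption 1, for which $R,V\le\Lambda$ and:

1. the physical flow stays at least $1/16$ below the limit for all $t\ge0$;
2. $\omega(t)=0$ for $0\le t\le(c/\epsilon)^{k/48}$;
3. $|\omega_{g_1}(t)|>\epsilon$ at some later time.

*Proof.* We first exclude early recurrences. Fix $t\ge1/2$ and a small $\rho>0$. Let $\Theta$ be the set of $\vartheta\in[0,\pi]$ for which $t\sqrt{K^\lambda K^\varphi}(4+\cos\vartheta)$ is within $3\rho$ of $\pi\mathbb Z$. The set $\cos\Theta$ has length at most $C\rho$, so $\Theta$ has length at most $C\sqrt\rho$.

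If $r(t)\le2\rho$, then at least $m=\lceil k/2\rceil$ of the independent events $\vartheta_j\in\Theta$ occur. Their probabilities sum to at most $Ck\sqrt\rho$. Hence

$$\Pr\{r(t)\le2\rho\}\le(Ck\sqrt\rho)^m/m!\le(C\rho)^{k/4}.$$

Since $r$ is $C$-Lipschitz, a union bound over a grid gives, for $t_1\ge1$,

$$\Pr\Big\{\min_{[1/2,t_1]}r\le\rho\Big\}\le(Ct_1/\rho)(C\rho)^{k/4}.$$

Sum this over $\rho=c_02^{-i}$ and $t_1=2^{ik/8}$, for $i\ge1$. For a small constant $c_0$, the sum is at most $2^{-k}$. Outside this event,

$$r(t)\ge c(1+t)^{-8/k}\qquad(t\ge1/2).\tag{9}$$

Now take any $\rho$ below a small constant and apply Lemma 2. By (9), $T-1\ge(c/\rho)^{k/8}$. Choose the odd fault and the limit given by

$$w=-\frac1{8\sqrt k}\sum_j\sigma_j\mu_ju_j,\qquad\bar F=F^*+\frac{1-0.6\rho^2}{8}.$$

Then $|d|\le5\sqrt2/8<1$, $R^2\le1/(32K^\varphi)$ and $V^2=K^\lambda|d|^2$.

Also $z_j(0)=\sigma_j/(8k)$, so (7) gives $F^\circ=F^*+f/8$. Assumption 1 holds because $0=F^\circ(0)\le\bar F$ and $F^*<\bar F$.

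Lemma 3 applies with $\delta=\rho^2/80$ and $Q\le C$. Since $\omega^\circ\equiv0$, Lemmas 3 and 4 give $\omega=0$ on $[0,T-1]$ and $\sup|\omega_{g_1}|\ge c\rho^6$. Taking $\rho=C\epsilon^{1/6}$ proves claims 2 and 3.

Finally, consider $x'=x^*+(1-0.6\rho^2)(x^\circ-x^*)$, where $x^*$ is the equilibrium with odd $\varphi^*$. Its virtual flow never exceeds $\bar F$. It therefore solves the constrained system, with $\gamma\equiv0$ and $p\equiv0$. Lemma 1 gives $\|x-x'\|\le C\rho^2$ for all time. Thus $|p_h|\le C\rho^2$, and (8) proves claim 1. ∎

Taking $\epsilon=\epsilon_0$ small enough gives an excursion of constant size after an exponential delay. Theorems 3 and 4 also yield the following.

**Corollary 1:** Fix $\Lambda\ge6$. Consider $\Lambda$-bounded instances satisfying Assumption 1, with at most $n$ buses, degree at most 4, and $R,V\le\Lambda$. For $n\ge49$ and $\epsilon$ below a constant depending on $\Lambda$, the fully-distributed law satisfies

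$$\epsilon^{-cn}\le\sup T_\epsilon\le\epsilon^{-Cn}.$$

The semi-distributed norm omits terms of (4), so its $R$ is no larger. By Theorem 2, that law settles the same instances in time $n^{O(1)}\epsilon^{-2}$.

Scaling down $x'-x^*$ gives nonconvergent solutions arbitrarily near $x^*$. Thus the convergence of the whole state asserted in [1, Thm. 3] cannot hold on a neighborhood of this equilibrium. The frequency still converges, by Theorem 3 above.

### D. Nonuniform Gains

Symmetry hides the oscillations exactly. Distance from the actuators hides them well enough to give a second exponential bound.

Take a path $g,h,o_1,\dots,o_k$, and attach $k$ paths $o_k,a_j,a_j'$ at its end. Bus $g$ is a generator, $h$ is an HVDC bus, and the other $3k$ buses are passive. The only limit is on the flow from $o_{k-1}$ to $o_k$.

**Theorem 5:** On this tree, fix arbitrary values in $[1/\Lambda,\Lambda]$ for all plant parameters, all gains, and all susceptances except those of the lines $a_ja_j'$. Draw the latter independently and uniformly from $[S,2S]$, where $S=k^7$. For $k\ge C$, with probability at least $1-C/k$, there are a fault and a limit satisfying Assumption 1 such that $|d|,R,V\le1$, the limit is slack at the optimum, and

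$$T_\epsilon\ge2^k\quad\text{for }\epsilon=k^{-54}.$$

*Proof.* *1) Modes.* Write

$$W=(K^\lambda)^{1/2}L(K^\varphi)^{1/2}=\sum_j\beta_j\bar u_j\bar v_j^T+W_0,$$

where the $j$th term comes from the line $a_ja_j'$. The unit vectors $\bar u_j$ and $\bar v_j$ are supported on its endpoints, with entries of modulus at least $c$. The $\beta_j$ are independent, lie in $[cS,CS]$, and have densities at most $C/S$. Moreover $\|W_0\|\le Ck$.

With probability at least $1-C/k$, the $\beta_j$ are pairwise at least $k^4$ apart. Work on this event. By the Weyl and Davis–Kahan perturbation bounds, $W$ has simple singular values $\nu_j=\beta_j+O(k)$. The unit singular vectors satisfy $|u_j-\bar u_j|+|v_j-\bar v_j|\le Ck^{-3}$.

At path buses other than $o_k$, the rows and columns of $W$ have absolute sums at most $C$. Iterating $\nu_ju_j=Wv_j$ and $\nu_jv_j=W^Tu_j$ along the path gives

$$|u_j(g)|+|u_j(h)|\le(C/S)^k.\tag{10}$$

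On the path, $\nu_jv_j=W_0^T\bar u_j+O(k^{-2})$. The leading term has modulus between $c$ and $C$ at $o_k$ and vanishes at $o_{k-1}$. So $w_j=H(K^\varphi)^{1/2}v_j$ satisfies $|w_j|\ge c/S$.

*2) Recurrence.* We have

$$\partial\nu_i/\partial\beta_j=(u_i^T\bar u_j)(\bar v_j^Tv_i)=\delta_{ij}+O(k^{-6}).$$

Each ordering of the separated $\beta_j$ defines a convex set. On it, $\beta\mapsto\nu$ is injective with Jacobian determinant at least $1/2$. The map also preserves the ordering. So the law of $\nu$, restricted to our event, has density at most $(C/S)^k$.

If $r(t)\le2/k$, every $t\nu_j$ is within $2/\sqrt k$ of $\pi\mathbb Z$. For fixed $t\ge1/2$, this has probability at most $(C/\sqrt k)^k$.

The function $r$ is $CS$-Lipschitz. A union bound over $CkS2^k$ grid points gives $r>1/k$ on $[1/2,2^k+1]$, outside an event of probability $o(1/k)$. Lemma 2 with $\rho=1/k$ then gives $2^k+1\le T\le(4k)^k$.

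*3) Fault.* Put

$$\zeta_j=\frac{\sigma_j}{kS^2w_j},\qquad\varphi^*=-(K^\varphi)^{1/2}\sum_j\zeta_jv_j,\qquad d=L\varphi^*.$$

Then $|d|,R,V\le C/\sqrt k$. Consider the functions

$$\varphi=\varphi^*+(K^\varphi)^{1/2}\sum_j\zeta_jv_j\cos\nu_jt,\qquad\lambda=-(K^\lambda)^{1/2}\sum_j\zeta_ju_j\sin\nu_jt,$$

with $\theta=\varphi^*$ and $p=\omega=0$. They have the correct initial state. They solve the system without the limit, except for the terms $\lambda_g$ and $\lambda_h$ in (1d). By (10) and $\|e^{At}\|\le1$,

$$|F^\circ-F^*-S^{-2}f|\le T(C/S)^k\le(Ck^{-6})^k\quad\text{on }[0,T].$$

Take $\bar F=F^*+S^{-2}(1-0.58\rho^2)$. Assumption 1 holds as in Theorem 4. Lemma 3 applies with $\delta=k^{-16}/20$ and $Q\le C$.

*4) Transmission.* Let $\xi_0$ have only a $\lambda$ component. This component, $\lambda^0$, equals $-1$ at $o_k$ and at all $a_j,a_j'$, and is zero elsewhere. Then $A\xi_0=-b$. Put $\Sigma=\sum_i\lambda_i^0/K_i^\lambda$, so that $ck\le|\Sigma|\le Ck$.

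Define $\xi_1$ by

$$p_g+p_h=D_g\omega_g=\Sigma,\qquad\alpha_gp_g=\alpha_hp_h,$$

$$\lambda=-(\alpha_gp_g+\omega_g)\mathbf 1,\qquad L\varphi=p-(K^\lambda)^{-1}\lambda^0,\qquad\varphi_g=0.$$

Then $A\xi_1=\xi_0$. All its virtual flows are $O(k)$, so $\|\xi_1\|\le Ck^3$. Since $\|s(s-A)^{-1}\|\le1$,

$$\|(s-A)^{-1}b-\xi_0\|=s\,\|(s(s-A)^{-1}-I)\xi_1\|\le Csk^3.$$

Take $s=k^{-3}$. The vector $(s-A)^{-1}b$ then has $\sum_i\lambda_i/K_i^\lambda=\Sigma+O(\sqrt k)$. Summing (1b), (1c) and (2a) over the buses gives

$$(M_gs+D_g)G(s)=s\sum_i\lambda_i/K_i^\lambda.$$

Thus $|G(s)|\ge ck^{-2}$, and Lemma 3 gives $\sup_{t\ge2^k}|\omega_g-\omega_g^\circ|\ge ck^{-53}$. On this range, Theorem 1 gives $|\omega_g^\circ|\le C\sqrt{k2^{-k}}$. The theorem follows. ∎

On these instances, Theorems 1 and 2 again give polynomial settling times.

## V. Case Study

### A. System Description

In Theorem 4, the fault depends on the tolerance. We now fix the fault and follow one trajectory of the fully-distributed law analytically. The network is $\mathcal G_k$. The reference fault $d^0=e_{a_1'}-e_{a_1}$ moves one unit of load from $a_1'$ to $a_1$.

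We use a standard Diophantine fact. For almost every $\nu\in\mathbb R_+^k$, every $\eta,u_0>0$ and all sufficiently small $\rho$:

- **(D1)** The distance from $t\nu$ to $2\pi\mathbb Z^k$ exceeds $\rho$ for $u_0\le t\le\rho^{-(k-1)+\eta}$.
- **(D2)** Every orbit segment of duration $\rho^{-(k-1)-\eta}$ of the rotation with velocity $\nu$ is $\rho$-dense in $\mathbb R^k/2\pi\mathbb Z^k$.

The first follows from Khintchine's convergence theorem for $(\nu_j/\nu_k)_{j<k}$. The second follows from the first by transference [13, Chs. V and VII]. Our random $\nu$ has a density, so both hold almost surely.

### B. Exact Decay Exponent

**Theorem 6:** Let $k\ge2$ and let Assumption 2 hold. Almost surely, there is a nonempty open set of pairs $(d,\bar F)\in\mathbb R^{n+1}$, with $d$ near $d^0$, on which Assumption 1 holds, the physical flow never reaches the limit, and

$$\limsup_{t\to\infty}\frac{\log\max_{i\in\mathcal N_G}|\omega_i(t)|}{\log t}=-\frac4{k+1}=-\frac{12}{n+2}.$$

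*Proof.* Constants may now depend on the network. Put $\beta=(k-1)/2$ and

$$\Delta=F^*+\sum_j|z_j|-\bar F,\qquad\Phi=\sum_j(|z_j|-\operatorname{Re}z_j).$$

By (7), $F-\bar F=\Delta-\Phi+F_s$. Thus $\Delta$ is the excess produced by perfect alignment of the phases, and $\Phi$ measures misalignment.

Write $\Delta_0=\Delta(0)$. The open set is defined by $0<\Delta_0<\Delta_*$ and $|d-d^0|<\Delta_0^3$, where $\Delta_*$ is small.

At $d^0$ we have $z_j(0)=-1/(k\mu_j)$ and $F^*=\sum|z_j(0)|\ge1/5$. Hence $F^*>0$ and $\bar F-F^*\ge1/6$ on the open set. While the $|z_j|$ stay near their initial values, $\Phi$ is comparable to $\sum(\arg z_j)^2$.

By Theorem 1, $Oe^{At}$ tends to zero. Its entries are exponential polynomials, so it decays exponentially together with its derivatives. By (1d) and (3), the same is true of $F_s$ along solutions of $\dot\xi=A\xi$. The responses $y^\circ$ and $F_s^\circ$ are linear in $d$ and vanish at $d^0$. So (6) gives

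$$|y|+|F_s|\le CE,\qquad E(t)=\Delta_0^3e^{-ct}+\int_0^te^{-c(t-u)}\gamma(u)\,du.\tag{11}$$

*1) One passage near alignment.* We construct times $t_m$ such that, with $\Delta_m=\Delta(t_m)>0$,

$$\gamma(t_m)=0,\qquad\Phi(t_m)=2\Delta_m,\qquad E(t_m)\le\Delta_m^3.\tag{12}$$

We also show that each $|z_j|$ is nonincreasing. It then stays within $\Delta_0$ of its initial value.

Let $t_0$ be the first time with $\Phi=2\Delta_0$. Until then $F<\bar F$ and $\gamma=0$. So $t_0$ is finite by (D2) and satisfies (12).

Assume (12). Let $\Gamma(u)=\int_{t_m}^{t_m+u}\gamma$, and let $\Phi_m(u)$ be the value of $\Phi$ under free rotation from $t_m$. By (7) and (11), at time $t_m+u$,

$$F-\bar F=\Delta_m-\Phi_m(u)+O(\Gamma+\Delta_m^3).$$

Thus $\Gamma''\le C(\Delta_m+\Gamma)$. For $u\le1$, this gives $\gamma\le C\Delta_mu$ and $\Gamma\le C\Delta_mu^2$.

The phases at $t_m$ are $O(\sqrt{\Delta_m})$. For a small fixed $u_0$ and $u\le u_0$, it follows that

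$$\Phi_m(u)\ge cu^2-C\Delta_m,\qquad F-\bar F\le C\Delta_m-cu^2.$$

Call $0\le u\le\ell\sqrt{\Delta_m}$ the $m$th *passage*, where $\ell$ is a large constant. The integral of $F-\bar F$ over any terminal subinterval of the passage is negative. So $\gamma=0$ at its end. Also $\Phi_m\ge3\Delta_m$ on $[\ell\sqrt{\Delta_m},u_0]$.

During the passage all phases are $O(\sqrt{\Delta_m})$, and

$$\frac{d}{dt}|z_j|=-\frac{K^\varphi}{2k}\gamma\cos(\arg z_j)\le0.$$

Let $\Gamma_m$ be the integral of $\gamma$ over the passage, and $\Delta_{m+1}$ the value of $\Delta$ at its end. Then

$$c\Gamma_m\le\Delta_m-\Delta_{m+1}\le C\Gamma_m\le C\Delta_m^2.\tag{13}$$

*2) Time between passages.* After the passage, $|F_s|\le C\Delta_m^2$. So $\gamma$ stays zero until the next time $t_{m+1}$ at which $\Phi=2\Delta_{m+1}$.

This free rotation lasts at least $u_0/2$ and joins two points with phases $O(\sqrt{\Delta_m})$. For each $0<\eta\le1/4$, (D1) and (D2) give

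$$\Delta_m^{-\beta+\eta}\le t_{m+1}-t_m\le\Delta_m^{-\beta-\eta}\tag{14}$$

once $\Delta_m$ is small enough in terms of $\eta$.

Choose $\Delta_*$ so that the case $\eta=1/4$ applies from the start. Exponential decay over the gap gives $E(t_{m+1})\le\Delta_{m+1}^3$. This closes the induction.

*3) Strong passages.* By (D2), $\Phi_m(u)\le\Delta_m/8$ for some $u\le\Delta_m^{-\beta-\eta}$. By (14), at most $1+\Delta_m^{-2\eta}$ passages start in $[t_m,t_m+u]$. Together they displace $z$ from the free rotation by $O(\Delta_m^{2-2\eta})=O(\Delta_m^{3/2})$.

The true trajectory therefore has $\Phi\le\Delta/4$ at time $t_m+u$. This time lies in a passage $m'\ge m$, because $\Phi\ge2\Delta$ between passages.

In that passage, $|\dot\Phi|\le C\sqrt{\Delta_{m'}}$. Thus $F-\bar F\ge\Delta_{m'}/4$ on a subinterval of length $c\sqrt{\Delta_{m'}}$. Integrating (2c) twice gives

$$\Gamma_{m'}\ge c\Delta_{m'}^2.$$

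Call such a passage *strong*.

*4) The exponent.* Put $X_m=1/\Delta_m$. By (13), every passage increases $X$ by at most $C$, and every strong passage increases it by at least $c$. So $X_m\to\infty$, and $\eta$ may eventually be taken arbitrarily small.

Raising $X$ from $X_m/2$ to $X_m$ takes at least $cX_m$ passages. By (14), $t_m\ge cX_m^{\beta+1-\eta}$.

Conversely, at most $CX_m$ strong passages precede $t_m$. By (14) and step 3, the wait for each next one is eventually at most $2X_m^{\beta+\eta}$. Consequently

$$t_m=X_m^{\beta+1+o(1)},\qquad\Delta_m^2=t_m^{-4/(k+1)+o(1)}.$$

On $[t_m,t_{m+1}]$, (11) and (13) give $|y|\le C\Delta_{m+1}^2$. This proves the upper bound on the limit superior.

For the lower bound, let $\kappa(u)$ be the $\omega_{g_1}$ component of $e^{Au}b$. By Lemma 4, $\kappa(u_1)\ne0$ for some $u_1>0$. The passage lengths tend to zero and the gaps tend to infinity. So (6) and (12) give

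$$\omega_{g_1}(t_m+u_1)=(\kappa(u_1)+o(1))\Gamma_m+O(\Delta_m^3).$$

Along strong passages, this has modulus at least $c\Delta_m^2$. ∎

For $k=13$, the network has 40 buses and the largest excursions decay as $t^{-2/7+o(1)}$. If the limit is deleted, the frequency of the same system decays exponentially.

## VI. Conclusion

In the linearized model, the two laws of [1] have the same equilibria but very different worst-case settling times. On bounded instances, the semi-distributed law admits a polynomial guarantee. The best possible guarantee for the fully-distributed law is $\epsilon^{-\Theta(n)}$, and one limit that the physical flow never reaches is enough to force it.

The constants in the two exponents are not matched. We also do not exclude an improvement from tuning the gains to the exact susceptances, or from modifying the law by augmentations such as those in [5], [6] and [8].
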